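\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\re}{Re}
\newcommand\cA{\mathcal{A}}\newcommand\cB{\mathcal{B}}\newcommand\cC{\mathcal{C}}
\newcommand\cD{\mathcal{D}}\newcommand\cG{\mathcal{G}}\newcommand\cK{\mathcal{K}}
\newcommand\R{\mathbb{R}}\newcommand\Z{\mathbb{Z}}\newcommand\CC{\mathbb{C}}
\newcommand\hw{\widehat{w}}\newcommand\hv{\widehat{v}}\newcommand\hf{\widehat{f}}
\newcommand\og{\overline{g}}\newcommand\op{\overline{p}}\newcommand\opi{\overline{\pi}}
\newcommand\qed{\hfill$\blacksquare$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

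\title{Approachability, Memory and Forgetting\\ the exact error of Blackwell's strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blackwell's approachability strategy reacts to the average of past payoffs. Suppose that it reacts instead to a weighted average, in which the weight of a payoff depends on its age. How far from a convex target can Nature then keep the true average payoff? We compute this worst-case error exactly, for every choice of weights. It is the value of a convex program in their Fourier transform, and it does not depend on how the player chooses among the actions allowed by Blackwell's condition.

We then solve the case of weights carried by the last $M$ stages. With equal weights, the error tends to $0.466\ldots$ If the target is a point, the best weights decrease linearly and their error is exactly $1/\sqrt M$. For general convex targets these weights fail, and the smallest possible error is $(\frac12+o(1))\sqrt{\log(M)/M}$.
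\end{abstract}

\subsection*{Introduction}

In a repeated game with vector payoffs, a player \textsl{approaches} a set if he can make his average payoff converge to it, whatever Nature does. Blackwell~\cite{Bla56} characterized the convex sets for which this is possible and gave a strategy that looks at a single statistic, the current average. Many procedures for regret minimization and calibration are instances of that strategy, as explained in the survey of Perchet~\cite{Per13}.

\medskip

An average gives the first stage as much importance as the last one, and several authors have considered players who forget. Lehrer \& Solan~\cite{LehSol09} showed that a player who recalls only $M$ stages can come within $O(1/\sqrt M)$ of an approachable convex set, by restarting Blackwell's strategy periodically. It is simpler to keep the strategy as it is and to feed it the average of the last $M$ payoffs. Zapechelnyuk~\cite{Zap08} found that, in regret minimization, this may fail however large $M$ is. When presenting that example, Perchet~\cite[Section 1.3.7]{Per13} separates the average that the player \textsl{remembers} from the one that he \textsl{obtains}, and observes that a cycle of the former does not determine the fate of the latter.

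More recently, Schneider \& Vodrahalli~\cite{SchVod24} proved that any fixed symmetric function of the last $M$ outcomes suffers a constant regret, whereas an average of restarted algorithms achieves the order $1/\sqrt M$. Exponential discounting is also known to behave well, see Schlag \& Zapechelnyuk~\cite{SchZap09}, and Foster \& Hart~\cite{FosHar18} truncate it to obtain smooth calibration with finite recall.

\medskip

These results concern particular ways of forgetting. We ask for the price of an arbitrary one: \textsl{if a payoff of age $k$ is remembered with weight $w_k$, at what distance from the target does Blackwell's strategy leave the true average payoff?} The classical proof does not answer this, because it needs the remembered average to be a function of its previous value and of the last payoff.

\medskip

Our tools come from control theory. The multipliers used below are, up to normalization, those introduced for the stability of feedback loops by O'Shea~\cite{OSh67}, Zames \& Falb~\cite{ZamFal68} and Willems \& Brockett~\cite{WilBro68}. Kharitenko \& Scherer~\cite{KhaSch22} proved that the resulting stability test is exact when the dimension is unrestricted, by turning a dual solution into a periodic signal. Worst-case analysis by duality also underlies the performance estimation method of Drori \& Teboulle~\cite{DroTeb14}. Lemma~\ref{LM:Cycle} adapts this idea. A periodic signal is not yet a counterexample, however: Nature must reach it from an empty memory, in a finite game, and against a player who is free to choose any action satisfying Blackwell's condition.

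\bigskip

\textbf{Objectives and structure of the paper.}

\noindent Section~\ref{SE:Formula} contains the main result, Theorem~\ref{TH:Main}. It gives the exact worst-case error of any sequence of weights, over all finite games with payoffs in the unit ball and all approachable convex sets. Like Blackwell's rate, this error does not involve the dimension.

\medskip
Section~\ref{SE:Good} uses the formula to describe the memories with a small error, and evaluates it for exponential and polynomial decays.

\medskip
Section~\ref{SE:Bounded} is devoted to bounded memory. Theorem~\ref{TH:Sliding} gives the limit error of the sliding window. Theorem~\ref{TH:Best} finds the best weights on $M$ stages. It shows that, compared with restarting, every weighted average loses a factor of order at least $\sqrt{\log M}$, and it gives the sharp constant. Two elementary lemmas are proved in the Appendix.

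\section{Blackwell's strategy with a fading memory}\label{SE:Formula}

\subsection{Model and main result}

A \textsl{game} consists of finite action sets $\cA$ for the player and $\cB$ for Nature, and of a mapping $g:\cA\times\cB\to\R^d$, extended linearly to mixed actions. We always assume that $\|g(a,b)\|\leq1$ for the Euclidean norm. At stage $n\geq1$, actions $a_n$ and $b_n$ are chosen simultaneously, given the past. The payoff is $g_n=g(a_n,b_n)$, and $\og_n$ is the average of $g_1,\ldots,g_n$.

For a closed convex set $\cC$, we write $d_\cC$ for the distance to $\cC$ and $\Pi_\cC$ for the projection onto it. The \textsl{margin} of a payoff $\gamma$ at a point $z$ is
\[ S_\cC(z,\gamma):=\big\langle z-\Pi_\cC(z),\ \Pi_\cC(z)-\gamma\big\rangle . \]
A \textsl{Blackwell response} is any mapping $x:\R^d\to\Delta(\cA)$ such that
\[ S_\cC\big(z,g(x(z),b)\big)\geq0\qquad\text{for all } z\in\R^d \text{ and } b\in\cB . \]
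Such a mapping exists if and only if $\cC$ is approachable~\cite{Bla56}, and Blackwell's strategy plays $x(\og_{n-1})$ at stage $n$.

\begin{definition}
A kernel is a probability distribution $w=(w_k)_{k\geq1}$ on the positive integers. Blackwell's strategy with kernel $w$ and response $x$ plays $x(z_n)$ at stage $n$, where
\[ z_n:=\sum_{k=1}^{n-1}w_k\,g_{n-k} \]
is the remembered payoff.
\end{definition}
The memory thus starts at zero. Normalizing the weights in the early stages would not affect the main theorem, see Remark~\ref{RM:Norm}.

The Fourier transform of a summable sequence $h$ on $\Z$ is $\widehat h(\xi)=\sum_k h_ke^{-ik\xi}$, for $\xi\in[-\pi,\pi]$. Kernels are extended by zero, and $*$ denotes convolution.

\begin{definition}
A multiplier is a function
\[ \varphi(\xi)=1+c+\sum_{j\in\Z}\nu_j\big(1-e^{-ij\xi}\big),\qquad\text{with } c\geq0,\ \nu_j\geq0,\ \sum_j\nu_j<\infty . \]
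In particular $\re\varphi\geq1$. For a kernel $w$, we define
\begin{equation}\label{EQ:Err}
\err(w):=\inf_{\varphi}\ \max_{\xi}\ \frac{\big|1-\varphi(\xi)\hw(\xi)\big|}{2\sqrt{\re\varphi(\xi)}}
\qquad\text{and}\qquad
\err_0(w):=\sqrt{-\min_\xi\re\hw(\xi)},
\end{equation}
where the infimum is over all multipliers.
\end{definition}
The square of the ratio in \eqref{EQ:Err} is convex in $\varphi$, and the choice $\varphi=1$ shows that $\err(w)\leq1$. Since $\re\hw$ has mean zero and equals one at the origin, $0<\err_0(w)\leq1$.

\begin{theorem}\label{TH:Main}
Assume that the player follows Blackwell's strategy with kernel $w$.
\begin{itemize}
\item[i)] In every game, for every closed convex approachable set $\cC$, every Blackwell response and every strategy of Nature,
\[ \limsup_{n\to\infty}d_\cC(\og_n)\leq\err(w)\quad\text{almost surely}. \]
\item[ii)] For every $0<\varepsilon<\err(w)$, there exist a game, an approachable polytope $\cC$ and a fixed sequence of actions of Nature such that, for every Blackwell response,
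\[ \liminf_{n\to\infty}d_\cC(\og_n)\geq\varepsilon\quad\text{almost surely}. \]
\item[iii)] If targets are restricted to single points, both statements hold with $\err_0$ in place of $\err$. Moreover, given $0<\varepsilon<\varepsilon'$, the same game and the same point can be used in ii) for all kernels with $\err_0(w)\geq\varepsilon'$.
\end{itemize}
\end{theorem}

We will use three properties of the margin, valid in any real Hilbert space.
\begin{itemize}
\item[(S1)] $S_\cC(z,\cdot)$ is affine, non-negative on $\cC$, and zero at $\Pi_\cC(z)$.
\item[(S2)] The margin for a product of sets is the sum of the margins for the factors, and $S_{s\cC}(sz,s\gamma)=s^2S_\cC(z,\gamma)$ for $s>0$.
\item[(S3)] If $\cC$, $z$, $z'$ and $\gamma$ lie in the unit ball, then $|S_\cC(z,\gamma)|\leq4$ and $|S_\cC(z,\gamma)-S_\cC(z',\gamma)|\leq4\|z-z'\|$.
\end{itemize}
The last one holds because $\Pi_\cC$ and $\mathrm{Id}-\Pi_\cC$ are both $1$-Lipschitz.

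\subsection{What the player guarantees}

\textbf{Proof of Theorem~\ref{TH:Main}, upper bounds:}
Let $\pi_m=\Pi_\cC(z_m)$ and $p_m=z_m-\pi_m$. The margins $\langle p_m,\pi_m-g_m\rangle$ are bounded and have non-negative expectation given the past. By the strong law of large numbers for martingale differences, almost surely,
\begin{equation}\label{EQ:LLN}
\liminf_{n\to\infty}\frac1n\sum_{m=1}^n\langle p_m,\pi_m-g_m\rangle\geq0 .
\end{equation}
We fix a play satisfying \eqref{EQ:LLN}; the rest of the proof is deterministic.

Given $n$, keep the first $n$ terms of each sequence and repeat them periodically. On $n$-periodic sequences, consider the inner product $[u,u']=\frac1n\sum_{m=1}^n\langle u_m,u'_m\rangle$. For $1\leq m\leq n$, one has $\|z_m-(w*g)_m\|\leq\sum_{k\geq m}w_k$. Hence $z=w*g+o(1)$ in the associated norm, as $n\to\infty$. Taking averages gives $\og_n=\opi_n+\op_n+o(1)$. Since $\opi_n\in\cC$,
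\begin{equation}\label{EQ:Dist}
d_\cC(\og_n)\leq\|\op_n\|+o(1).
\end{equation}
Define the centered sequences $q=p-\op_n$, $r=\pi-\opi_n$ and $\gamma=g-\og_n$. They satisfy $[\gamma,\gamma]\leq1$ and $q+r=w*\gamma+o(1)$. Moreover $[p,\pi-g]=\langle\op_n,\opi_n-\og_n\rangle+[q,r-\gamma]$, so \eqref{EQ:LLN} yields
\begin{equation}\label{EQ:Centered}
\|\op_n\|^2\leq[q,r-\gamma]+o(1).
\end{equation}
Since $p_m$ is normal to $\cC$ at $\pi_m$, we also have, for every $j\in\Z$,
\[ [q,r]=\frac1n\sum_{m=1}^n\langle p_m,\pi_m-\opi_n\rangle\geq0
\quad\text{and}\quad
[q,r-r_{\cdot-j}]=\frac1n\sum_{m=1}^n\langle p_m,\pi_m-\pi_{m-j}\rangle\geq0 . \]
Let $\varphi$ be a multiplier and $(\Phi r)_m=(1+c)r_m+\sum_j\nu_j(r_m-r_{m-j})$. The last display implies $[q,r]\leq[q,\Phi r]$, and the norm of $\Phi$ is bounded independently of $n$. Therefore
\[ \|\op_n\|^2\leq\big[q,\Phi(w*\gamma)-\gamma\big]-[q,\Phi q]+o(1). \]
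Expand $q_m=\sum_\xi\widetilde q(\xi)e^{im\xi}$ over the $n$ frequencies of $\Z/n\Z$, and similarly for $\gamma$. The operator $\Phi$ and the convolution by $w$ multiply the coefficients by $\varphi(\xi)$ and $\hw(\xi)$. Parseval's identity gives
\begin{align}
\|\op_n\|^2&\leq\sum_\xi\Big(|1-\varphi\hw|\,\|\widetilde q\|\,\|\widetilde\gamma\|-\re\varphi\,\|\widetilde q\|^2\Big)+o(1)\label{EQ:Parseval}\\
&\leq\sum_\xi\frac{|1-\varphi\hw|^2}{4\re\varphi}\,\|\widetilde\gamma\|^2+o(1).\notag
\end{align}
As $\sum_\xi\|\widetilde\gamma\|^2\leq1$, point i) follows from \eqref{EQ:Dist}.

If $\cC$ is a point, then $r=0$ and $q=w*\gamma+o(1)$. Thus \eqref{EQ:Centered} becomes
\[ \|\op_n\|^2\leq-\sum_\xi\re\hw\,\|\widetilde\gamma\|^2+o(1)\leq\err_0(w)^2+o(1), \]
which is the upper bound in iii). \qed

\subsection{What Nature can enforce}

The lower bound takes three steps. We find a periodic sequence of payoffs with a large margin, we show how to enter it from an empty memory, and we build a game in which the player must accept any payoff whose margin is positive.

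\subsubsection{A cycle with a large margin}

\begin{lemma}\label{LM:Cycle}
Let $0<\lambda<\err(w)^2$. In some Euclidean space, there exist a polytope $\cD$ containing $0$ and contained in the ball of radius $\sqrt{1-\lambda}$, and a periodic sequence $(\gamma_t)_{t\in\Z}$ in the unit ball, such that
\begin{equation}\label{EQ:Cycle}
S_\cD\big((w*\gamma)_t,\gamma_t\big)\geq\lambda\qquad\text{for all } t\in\Z .
\end{equation}
\end{lemma}
\textbf{Proof:} Fix $\lambda'$ with $\lambda<\lambda'<\err(w)^2$.

\textsl{Duality.} On the compact set $\cK=\{(\xi,q)\in[-\pi,\pi]\times\CC\,;\ |q|\leq1\}$, let $r=\hw(\xi)-q$ and consider the continuous functions
\[ F=\re\big[\bar q\,(r-1)\big],\qquad H_\infty=\re[\bar q\,r],\qquad H_j=\re\big[\bar q\,r\,(1-e^{-ij\xi})\big]\quad(j\in\Z). \]
We claim that some probability $\mu$ on $\cK$ satisfies $\int F\,d\mu\geq\lambda'$ and $\int H_j\,d\mu\geq0$ for all $j\in\Z\cup\{\infty\}$.

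If not, weak-$\star$ compactness shows that finitely many of these constraints are already incompatible. Separating a compact convex set from an orthant then gives finitely many non-negative numbers $\alpha,\nu_j$ such that $\alpha(F-\lambda')+\sum_j\nu_jH_j<0$ on $\cK$. Taking $q=0$ shows that $\alpha>0$, so we may assume $\alpha=1$. For the multiplier $\varphi$ with coefficients $\nu_j$ and $c=\nu_\infty$, the inequality reads
\[ \re\big[\bar q\,(\varphi\hw-1)\big]-\re\varphi\,|q|^2<\lambda'\quad\text{on }\cK . \]
By \eqref{EQ:Err}, there is $\xi$ at which $|\varphi\hw-1|>2\sqrt{\lambda'\re\varphi}$. The number $q$ with modulus $\sqrt{\lambda'/\re\varphi}\leq1$ and the same argument as $\varphi\hw-1$ violates the inequality. This proves the claim.

View $L_2(\mu;\CC)$ as a real Hilbert space, and set
\[ \gamma_t=e^{it\xi},\qquad y_t=(w*\gamma)_t=\hw\,e^{it\xi},\qquad r_t=r\,e^{it\xi}. \]
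Then $\|\gamma_t\|=1$, $\|y_t\|\leq1$, and the claim states that, for all $t,t'\in\Z$,
\begin{equation}\label{EQ:Three}
\langle y_t-r_t,r_t-\gamma_t\rangle\geq\lambda',\qquad
\langle y_t-r_t,r_t\rangle\geq0,\qquad
\langle y_t-r_t,r_t-r_{t'}\rangle\geq0 .
\end{equation}

\textsl{Shrinking.} The quantity $\langle y_t-sr_t,sr_t-\gamma_t\rangle$ does not depend on $t$. Let $s$ maximize it over $[0,1]$, and replace every $r_t$ by $sr_t$. The first two inequalities of \eqref{EQ:Three} are preserved. So is the third, because the $r_t$ have equal norms and therefore $\langle r_t,r_t-r_{t'}\rangle\geq0$.

After this replacement, the derivative at $s=1$ is non-negative, that is, $2\|r_t\|^2\leq\langle r_t,y_t+\gamma_t\rangle$. Hence $2\|r_t\|\leq\|y_t+\gamma_t\|$, and
\[ \lambda'+\|r_t\|^2\leq\langle r_t,y_t+\gamma_t\rangle-\langle y_t,\gamma_t\rangle
\leq\frac{\|y_t+\gamma_t\|^2}{2}-\langle y_t,\gamma_t\rangle=\frac{\|y_t\|^2+\|\gamma_t\|^2}{2}\leq1 . \]

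\textsl{Periodization.} The polytope $\cD_N=\co\{0,r_1,\ldots,r_N\}$ thus lies in the ball of radius $\sqrt{1-\lambda}$. For $1\leq t\leq N$, \eqref{EQ:Three} shows that $\Pi_{\cD_N}(y_t)=r_t$ and $S_{\cD_N}(y_t,\gamma_t)\geq\lambda'$. Let $\gamma'$ be the $N$-periodic sequence equal to $\gamma$ on $\{1,\ldots,N\}$. For $t$ in this range, $\|(w*\gamma')_t-y_t\|\leq2\sum_{k\geq t}w_k$. By (S3), for $N$ large enough,
\[ \frac1N\sum_{t=1}^NS_{\cD_N}\big((w*\gamma')_t,\gamma'_t\big)\geq\lambda'-\frac8N\sum_{t=1}^N\sum_{k\geq t}w_k\geq\lambda . \]
Both $\gamma'$ and $\cD_N$ lie in a subspace $E$ of finite dimension. In $E^N$, take the polytope $N^{-1/2}(\cD_N)^N$ and the sequence $N^{-1/2}(\gamma'_{t+1},\ldots,\gamma'_{t+N})$. By (S2), its margin at every date is the average above. \qed

\subsubsection{Entering the cycle}

A margin $\lambda$ can pay for moving the target by almost $\sqrt\lambda$ in a new direction. However, the margin may be negative while the memory is being filled. We therefore start many copies of the cycle one after the other, so that those already running pay for the next one.

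\begin{lemma}\label{LM:Start}
Let $0<\varepsilon<\sqrt\lambda<1$. In a Euclidean space, let $\cD$ be a polytope containing $0$ and contained in the ball of radius $\sqrt{1-\lambda}$, and let $\Gamma$ be a finite subset of the unit ball. There exist, in some $\R^d$, a finite subset $\cG$ of the unit ball and a polytope $\cC$ in the open unit ball with the following property.

Whenever a kernel $w$ and a sequence $(\gamma_t)_{t\in\Z}$ in $\Gamma$ satisfy \eqref{EQ:Cycle}, there is a sequence $(g_n)_{n\geq1}$ in $\cG$ such that
\[ S_\cC(z_n,g_n)>0\quad\text{for all } n\geq1,\qquad\text{and}\qquad\liminf_{n\to\infty}d_\cC(\og_n)\geq\varepsilon . \]
If $\cD=\{0\}$, then $\cC$ is a point.
\end{lemma}
\textbf{Proof:} Choose $h\in(\varepsilon,\sqrt\lambda)$ and $\eta\in(0,1)$ with $h\sqrt{1-\eta^2}\geq\varepsilon$. Let $\delta=(\lambda-h^2)/2$ and $\tau=\delta/8$. Given $w$, let $T\geq1$ be the smallest integer such that $\sum_{k>T}w_k\leq\tau$. We use two kinds of components.

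A \textsl{copy started after stage $s\geq0$} has target $\cD\times\{h\}$, which lies in the open unit ball. Its payoff is $(0,h)$ at stages $n\leq s$, and $(\gamma_n,0)$ afterwards. By (S1) and (S3), its margin is non-negative for $n\leq s$ and is always at least $-4$. For $n>s+T$, its remembered payoff is within $2\tau$ of $((w*\gamma)_n,0)$, so its margin is at least $\lambda-h^2-8\tau=\delta$.

The \textsl{seed} is one real coordinate with target $\{1-\tau/2\}$. Its payoff is $1$ at stages $n\leq T$, and $1-\tau/2$ afterwards. For $n\leq T$, its remembered payoff is $\sum_{k<n}w_k<1-\tau$ by minimality of $T$, so its margin is at least $\tau^2/4$. Afterwards its margin is zero.

Given an integer $I$, define
\[ \alpha_1=(1-\eta^2)(1+\delta/5)^{1-I}\qquad\text{and}\qquad\alpha_i=\frac\delta5(\alpha_1+\cdots+\alpha_{i-1})\quad\text{for } 2\leq i\leq I, \]
so that $\sum_i\alpha_i=1-\eta^2$. Fix $I$ such that $4\alpha_1<\eta^2\tau^2/4$. We take the product of the seed, scaled by $\eta$, and of $I$ copies, the $i$-th being scaled by $\sqrt{\alpha_i}$ and started after stage $(i-1)T$. This defines the target $\cC$ and the sequence $(g_n)$. The set $\cG$ is the corresponding scaled product of $\{1,1-\tau/2\}$ and of $I$ sets $\{(0,h)\}\cup(\Gamma\times\{0\})$. Neither $\cC$ nor $\cG$ depends on $w$, and both satisfy the required bounds on norms.

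By (S2), the total margin at stage $n$ is at least
\[ \begin{cases}
\eta^2\tau^2/4-4\alpha_1&\text{if } n\leq T,\\
\delta(\alpha_1+\cdots+\alpha_{i-1})-4\alpha_i&\text{if } (i-1)T<n\leq iT \text{ and } 2\leq i\leq I,\\
\delta(1-\eta^2)&\text{if } n>IT,
\end{cases} \]
and these numbers are positive. Finally, the last coordinate of the $i$-th copy is eventually zero along $(g_n)$, whereas it equals $h\sqrt{\alpha_i}$ on $\cC$. Hence $\liminf_n d_\cC(\og_n)\geq h\sqrt{1-\eta^2}\geq\varepsilon$. \qed

\subsubsection{Forcing the player}

\begin{lemma}\label{LM:Game}
Let $\cG$ be a finite subset of the unit ball and $\cC$ a polytope in the open unit ball of $\R^d$. There exists a game in which $\cC$ is approachable and Nature has, for each $\gamma\in\cG$, an action $b_\gamma$ with the following property. If $x$ is a Blackwell response and $S_\cC(z,\gamma)>0$, then playing $x(z)$ against $b_\gamma$ yields the payoff $\gamma$ with probability one.
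\end{lemma}
\textbf{Proof:} An action of the player is a subset $a\subset\cG$, the payoffs that he accepts. Nature either proposes some $\gamma\in\cG$ by playing $b_\gamma$, or checks whether $\gamma$ is refused by playing $b_{\gamma,v}$, where $v$ is a vertex of $\cC$. Fix a vertex $v_0$ and define
\[ g(a,b_\gamma)=\begin{cases}\gamma&\text{if }\gamma\in a,\\ v_0&\text{otherwise,}\end{cases}
\qquad
g(a,b_{\gamma,v})=\begin{cases}v&\text{if }\gamma\in a,\\ v+\kappa(v-\gamma)&\text{otherwise,}\end{cases} \]
with $\kappa>0$ small enough for all payoffs to lie in the unit ball. By (S1),
\[ S_\cC\big(z,v+\kappa(v-\gamma)\big)=(1+\kappa)S_\cC(z,v)-\kappa S_\cC(z,\gamma). \]
Accepting exactly those $\gamma$ with $S_\cC(z,\gamma)\geq0$ is therefore a Blackwell response, and $\cC$ is approachable.

Now let $x$ be any Blackwell response. By (S1), some vertex $v$ satisfies $S_\cC(z,v)=0$. The expected margin of $x(z)$ against $b_{\gamma,v}$ is then $-\kappa S_\cC(z,\gamma)$ times the probability of refusing $\gamma$. If $S_\cC(z,\gamma)>0$, this probability must be zero. \qed

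\textbf{Proof of Theorem~\ref{TH:Main}, lower bounds:}
For ii), choose $\lambda\in(\varepsilon^2,\err(w)^2)$ and apply the three lemmas in turn, with $\Gamma$ the range of the periodic sequence. Let Nature play $b_{g_n}$ at stage $n$, where $(g_n)$ is given by Lemma~\ref{LM:Start}. By induction on $n$, whatever the Blackwell response, the realized payoffs are almost surely these $g_n$.

For iii), choose $\lambda>\varepsilon^2$ and an integer $N$ with $\lambda+2\pi/N\leq\varepsilon'^2$. In the plane $\CC$, let $\cD=\{0\}$ and let $\Gamma$ be the set of $N$-th roots of unity. Given $w$ with $\err_0(w)\geq\varepsilon'$, let $\xi$ minimize $\re\hw$ and let $\gamma_t\in\Gamma$ be within $\pi/N$ of $e^{it\xi}$. Then
\[ S_\cD\big((w*\gamma)_t,\gamma_t\big)=-\big\langle(w*\gamma)_t,\gamma_t\big\rangle\geq-\re\hw(\xi)-\frac{2\pi}N\geq\lambda . \]
Lemmas~\ref{LM:Start} and~\ref{LM:Game} provide a game and a point that do not depend on $w$, and we conclude as before. \qed

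\begin{remark}\label{RM:Norm}
Suppose that the player uses the normalized average $z_n/\sum_{k<n}w_k$, with $0/0=0$. It differs from $z_n$ by $o(1)$, so the upper bounds are unchanged. In Lemma~\ref{LM:Start}, only the seed must be modified. Give it the target $\{1/2\}$ and the payoffs $1/2\pm\beta_n$ for $n\leq T$, then $1/2$. Choose $\beta_1,\ldots,\beta_T\in(0,1/2)$ outside finitely many hyperplanes, so that for any signs the remembered value differs from $1/2$ at all stages $n\leq T$. Then choose each sign so as to make the margin positive. The smallest of these $T$ margins replaces $\tau^2/4$, and both lower bounds follow, with a game that depends on $w$.
\end{remark}

\begin{remark}
The same quantity governs the remembered payoff. Let $Q^2=\sum_\xi\re\varphi\,\|\widetilde q\|^2\geq[q,q]$, and let $\varepsilon$ be the maximum in \eqref{EQ:Err} for the multiplier $\varphi$. By Cauchy--Schwarz, \eqref{EQ:Parseval} gives $\|\op_n\|^2+Q^2\leq2\varepsilon Q+o(1)$. Hence $Q\leq 2\varepsilon+o(1)$ and, almost surely,
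\[ \limsup_{n\to\infty}\frac1n\sum_{m=1}^nd_\cC(z_m)^2\leq4\err(w)^2 . \]
Together with \eqref{EQ:Dist}, this shows that the two averages distinguished in~\cite{Per13} have the same worst-case error up to a factor two, when the remembered one is measured in quadratic mean.
\end{remark}

\section{Memories with a small error}\label{SE:Good}

\subsection{A general criterion}

A first requirement is that no single stage receives a large weight.

\begin{proposition}\label{PR:Max}
Every kernel satisfies $\frac12\max_kw_k\leq\err_0(w)^2\leq\err(w)^2$.
\end{proposition}
\textbf{Proof:} The function $P=\err_0(w)^2+\re\hw$ is non-negative, with mean $\err_0(w)^2$. The mean of $P(\xi)\cos(k\xi)$, which is $w_k/2$, cannot be larger. The second inequality follows from Theorem~\ref{TH:Main}, or from the identity $|1-\varphi\hw|^2+4\re\varphi\,\re\hw=|1+\bar\varphi\hw|^2$. \qed

The shape of the kernel matters as well. Write a multiplier as $\varphi=\rho-\widehat\nu$, with $\rho=1+c+\sum_j\nu_j$. Then
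\[ \frac1\varphi=\hv,\qquad\text{where } v=\sum_{j\geq0}\rho^{-j-1}\nu^{*j} \]
is non-negative, with total mass $1/\varphi(0)\leq1$. We call such a sequence $v$ a \textsl{potential}. It is the law, at an independent exponential time, of a random walk on $\Z$ with jump rates $\nu_j$ and killing rate $c$. Since $\re\hv=\re\varphi/|\varphi|^2$, the formula \eqref{EQ:Err} can be rewritten as
\begin{equation}\label{EQ:Potential}
\err(w)=\inf_{v\ \text{potential}}\ \max_\xi\ \frac{|\hw(\xi)-\hv(\xi)|}{2\sqrt{\re\hv(\xi)}} .
\end{equation}
The error is therefore small exactly when $w$ is close to a potential, in the following sense.

\begin{corollary}\label{CR:Potential}
Let $D(w)=\inf_v\max_\xi|\hw(\xi)-\hv(\xi)|$, where $v$ ranges over potentials. Then
\[ D(w)/2\leq\err(w)\leq\sqrt{2D(w)} . \]
\end{corollary}
\textbf{Proof:} Since $\re\varphi\geq1$, the values of $\hv$ lie in the disc with diameter $[0,1]$. The first inequality follows from \eqref{EQ:Potential}.

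For the second, let $\eta>D(w)$ and choose $\hv=1/\varphi$ uniformly within $\eta$ of $\hw$. Consider
\[ \varphi'=\frac{1+\eta}{\hv+\eta}=\frac{1+\eta}{\eta}\Big(1-\frac1{1+\eta\varphi}\Big). \]
As $1+\eta\varphi$ is a multiplier, its inverse has non-negative summable coefficients. The non-constant coefficients of $\varphi'$ are thus non-positive, and $\varphi'(0)\geq1$, so $\varphi'$ is a multiplier. Moreover $|\hw-1/\varphi'|\leq2\eta$ and $\re(1/\varphi')\geq\eta/(1+\eta)$. By \eqref{EQ:Potential}, $\err(w)^2\leq\eta(1+\eta)$. Finally, large constant multipliers show that $D(w)\leq1$. \qed

\subsection{Exponential and polynomial decays}

\begin{proposition}\label{PR:Geometric}
Let $\theta\in(0,1)$, let $f$ be a kernel and let $w=\sum_{j\geq1}\theta(1-\theta)^{j-1}f^{*j}$. Then
\[ \err(w)^2\leq\frac\theta{2-\theta}, \]
with equality for the exponential kernel $w_k=\theta(1-\theta)^{k-1}$.
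\end{proposition}
\textbf{Proof:} The multiplier $\varphi=1+\frac{1-\theta}\theta(1-\hf)$ satisfies $\varphi\hw=\hf$. With $t=1-\re\hf\in[0,2]$, one has $|1-\hf|^2\leq2t$, so
\begin{equation}\label{EQ:Geometric}
\frac{|1-\hf|^2}{4\re\varphi}\leq\frac{\theta t}{2(\theta+(1-\theta)t)}\leq\frac\theta{2-\theta}.
\end{equation}
The exponential kernel corresponds to $f_1=1$. It satisfies $\hw(\pi)=-\theta/(2-\theta)$, and Proposition~\ref{PR:Max} gives the equality. \qed

\begin{corollary}
If $w$ is positive and log-convex, i.e., $w_{k+1}^2\leq w_kw_{k+2}$ for all $k\geq1$, then
\[ \frac{w_1}2\leq\err(w)^2\leq\frac{w_1^2}{2w_2}. \]
In particular, if $w_k$ is proportional to $(M+k)^{-\alpha}$ for a fixed $\alpha>1$, then $\err(w)\sim\sqrt{(\alpha-1)/(2M)}$ as $M\to\infty$.
\end{corollary}
\textbf{Proof:} A theorem of Kaluza~\cite{Kal28} states that, if $(u_k)_{k\geq0}$ is positive and log-convex with $u_0=1$, then $1/\sum_{k\geq0}u_ks^k=1-\sum_{k\geq1}f'_ks^k$ with all $f'_k\geq0$. Apply it to $u_k=w_k/\beta$ for $k\geq1$, where $\beta=w_1^2/w_2$. Letting $s$ increase to $1$ gives $\sum_kf'_k=1-\theta$, with $\theta=\beta/(1+\beta)$. Thus $w$ has the form of Proposition~\ref{PR:Geometric} with $f=f'/(1-\theta)$, and $\err(w)^2\leq\beta/(2+\beta)$. The lower bound is Proposition~\ref{PR:Max}. \qed

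These bounds carry over to the procedures derived from Blackwell's strategy. For instance, with $A$ actions and scalar payoffs in $[0,1]$, the regret matching rule of Hart \& Mas-Colell~\cite{HarMas00} is a Blackwell response for the negative orthant, and regret vectors have norm at most $\sqrt A$. Run with kernel $w$, its asymptotic external regret is at most $\sqrt A\,\err(w)$.

\section{Bounded memory}\label{SE:Bounded}

A \textsl{window of length $M$} is a kernel supported on $\{1,\ldots,M\}$.

\subsection{The sliding window}

Let $u^M$ be the uniform distribution on $\{1,\ldots,M\}$, the kernel discussed in~\cite{Zap08,Per13}. Let $s_*=4.4934\ldots$ be the smallest positive solution of $\tan s=s$.

\begin{theorem}\label{TH:Sliding}
There exist a single game and an approachable point such that, for every $M\geq1$ and every Blackwell response, Nature can ensure $\liminf_nd_\cC(\og_n)\geq0.46$ against the kernel $u^M$. Moreover,
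\[ \lim_{M\to\infty}\err(u^M)=\lim_{M\to\infty}\err_0(u^M)=\sqrt{-\frac{\sin s_*}{s_*}}=0.466\ldots \]
\end{theorem}
\textbf{Proof:} Write $U_M$ for the Fourier transform of $u^M$, so that
\[ U_M(\xi)=e^{-i(M+1)\xi/2}\,\frac{\sin(M\xi/2)}{M\sin(\xi/2)}
\qquad\text{and}\qquad
\re U_M(\xi)=\frac{\sin((M+\frac12)\xi)}{2M\sin(\xi/2)}-\frac1{2M}. \]
At $\xi=3\pi/(2M+1)$, we get $-\re U_M(\xi)\geq1/(M\xi)\geq2/(3\pi)>0.46^2$. The first statement thus follows from Theorem~\ref{TH:Main}~iii). Taking $\xi=s_*/M$ gives $\liminf_M\err_0(u^M)^2\geq-\sin(s_*)/s_*$.

It remains to bound $\err(u^M)$ from above. Let $y_*=s_*/2$ and $\alpha=-y_*\cot y_*=1.80\ldots$, and consider the multiplier $\varphi_M=\alpha+\frac M2(1-e^{-i\xi})$. Then
\[ 1-\varphi_MU_M=1-\alpha U_M-\tfrac12e^{-i\xi}\big(1-e^{-iM\xi}\big) \]
has modulus at most $2+\alpha$. Outside any neighborhood of $\xi=0$, $\re\varphi_M$ tends uniformly to infinity, so the ratio in \eqref{EQ:Err} tends to zero there. Near the origin, setting $y=M\xi/2$, we have
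\[ 1-\varphi_MU_M=e^{-iy}\Big(\cos y-\alpha\frac{\sin y}y\Big)+O(|\xi|) \]
uniformly in $M$, and $\re\varphi_M\geq\alpha$. By Lemma~\ref{LM:Calculus},
\[ \limsup_{M\to\infty}\err(u^M)^2\leq\frac1{4\alpha}\sup_y\Big(\cos y-\alpha\frac{\sin y}y\Big)^2=\frac{\cos^2y_*}\alpha=-\frac{\sin s_*}{s_*}. \]
Since $\err_0\leq\err$, both limits follow. \qed

\subsection{The best window}

For the sliding window, a point is asymptotically the worst target. This is no longer true once the weights are optimized.

\begin{theorem}\label{TH:Best}
Let $w$ range over all windows of length $M$.
\begin{itemize}
\item[i)] The minimum of $\err_0(w)$ is $1/\sqrt M$. It is attained by the triangular window
\[ w_k=\frac{2(M+1-k)}{M(M+1)},\qquad 1\leq k\leq M. \]
However, $\err(w)$ is bounded away from zero along these windows.
\item[ii)] As $M\to\infty$,
\[ \inf_w\ \err(w)=\Big(\frac12+o(1)\Big)\sqrt{\frac{\log M}M}. \]
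This is achieved by taking $w_k$ proportional to $\big(1-\frac{\log M}{2M}\big)^k$ for $1\leq k\leq M$.
\end{itemize}
\end{theorem}

The proof rests on a conflict between two requirements. By Proposition~\ref{PR:Max}, the largest weight must be small. By the next result, it must also be much larger than $1/M$. The reason is that a potential is the law of a sum with a geometric number of terms. If all its weights are of order $1/M$, it has substantial mass beyond $M$, which a window cannot reproduce.

\begin{proposition}\label{PR:Tail}
For every $\eta>0$, there exists $c_\eta>0$ such that, for every $M$ and every window $w$ of length $M$,
\[ \err(w)\geq c_\eta\exp\Big(-(1+\eta)\,M\max_kw_k\Big). \]
\end{proposition}
\textbf{Proof:} Let $L=M\max_kw_k\geq1$. Choose $K$ large, then $s,\beta\in(0,1)$ small, so that
\[ \kappa:=(1+\beta)(K+2)\,\frac{-\log(1-s)}{\log(1+Ks)}<1+\eta . \]
Below, $c$ and $C$ are positive constants that depend only on $\eta$ and may change from line to line. Define
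\[ t=\frac{(K+2)L}M,\qquad J=\left\lceil\frac{(1+\beta)(K+2)L+2}{\log(1+Ks)}\right\rceil\leq CL,\qquad\delta=3\err(w),\qquad\delta'=L\delta+\sqrt\delta . \]
We may assume that
\begin{equation}\label{EQ:Small}
\delta\leq\frac1{K+1}-\frac1{K+2}\qquad\text{and}\qquad\frac{2J\delta'}s\leq\frac14 ,
\end{equation}
since otherwise $\delta\geq c/L^2\geq ce^{-L}$. By Corollary~\ref{CR:Potential}, there is a potential $v$, with $\hv=1/\varphi$, such that $|\hw-\hv|\leq\delta$ everywhere. For a set $I$, we write $v(I)=\sum_{k\in I\cap\Z}v_k$.

\textsl{Three estimates on $v$.} We compare $v$ with $w$ using Lemma~\ref{LM:Test}. Since $\sum_kw_ke^{-tk}\leq L/(Mt)=1/(K+2)$, its first part and \eqref{EQ:Small} give
\begin{equation}\label{EQ:Laplace}
\sum_kv_ke^{-t|k|}\leq\frac1{K+1}.
\end{equation}
Apply its second part to the interval $[1,M]$ with $\ell=\lceil\delta M\rceil\leq M$. The test function vanishes outside $[1,2M]$, and its integral against $w$ is at least $1-(\ell-1)L/M\geq1-L\delta$. Hence
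\begin{equation}\label{EQ:Bulk}
v\big([1,2M]\big)\geq1-\delta' .
\end{equation}
Apply it again to $[M+1,2JM]$ with $\ell=\lceil\beta M\rceil$. This test function vanishes on the support of $w$, so
\begin{equation}\label{EQ:Tail}
v(I)\leq\delta\sqrt{2J/\beta},\qquad\text{where } I=\big((1+\beta)M,\ 2JM\big].
\end{equation}

\textsl{Decomposition of $v$.} The function $1-s+s\varphi$ is a multiplier. Let $f$ be its potential. The mass of $f$ is $1/(1-s+s\varphi(0))\geq1/\varphi(0)$, which is at least $1-\delta'$ by \eqref{EQ:Bulk}. The identity $\hv=s\hf/(1-(1-s)\hf)$, which is the usual resolvent equation, means that
\begin{equation}\label{EQ:Resolvent}
v=\sum_{j\geq1}s(1-s)^{j-1}f^{*j}.
\end{equation}
In particular $sf\leq v$. By \eqref{EQ:Bulk}, the restriction $f_+$ of $f$ to $[1,2M]$ therefore has mass at least $1-2\delta'/s$. By \eqref{EQ:Small}, $f_+^{*J}$ has mass at least $3/4$, and it is carried by $[1,2JM]$.

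Let $\psi=\sum_kf_+(k)e^{-tk}$. From \eqref{EQ:Laplace} and \eqref{EQ:Resolvent},
\[ \frac{s\psi}{1-(1-s)\psi}\leq\frac1{K+1},\qquad\text{that is,}\qquad\psi\leq\frac1{1+Ks}. \]
Markov's inequality and the choice of $J$ yield
\[ f_+^{*J}\big([1,(1+\beta)M]\big)\leq e^{t(1+\beta)M}\psi^J\leq e^{-2}<\frac14 . \]
Thus $f_+^{*J}(I)\geq1/2$. Keeping only the term $j=J$ in \eqref{EQ:Resolvent} and using \eqref{EQ:Tail}, we obtain
\[ \delta\sqrt{2J/\beta}\geq\frac s2(1-s)^{J-1}\geq c\,e^{-\kappa L}. \]
The result follows, because $J\leq CL$ and $\kappa<1+\eta$. \qed

\textbf{Proof of Theorem~\ref{TH:Best}:}
The minimum in i) is an extremal problem solved by Fej\'er~\cite{Fej16}. The trigonometric polynomial $P=\err_0(w)^2+\re\hw$ is non-negative, of degree at most $M$. By the Fej\'er--Riesz theorem, it can be written as $|\sum_{k=0}^Mc_ke^{ik\xi}|^2$. Cauchy--Schwarz gives
\[ 1+\err_0(w)^2=P(0)\leq(M+1)\sum_k|c_k|^2=(M+1)\err_0(w)^2, \]
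so $\err_0(w)^2\geq1/M$. For the triangular window, $1+M\re\hw$ is the Fej\'er kernel, which is non-negative, so equality holds. This window satisfies $M\max_kw_k\leq2$, and Proposition~\ref{PR:Tail} bounds $\err(w)$ from below by a constant.

\medskip
For the lower bound in ii), fix $\eta>0$ and let $L=M\max_kw_k$. If $L\geq\frac{\log M}{2(1+2\eta)}$, then Proposition~\ref{PR:Max} gives
\[ \err(w)^2\geq\frac L{2M}\geq\frac{\log M}{4(1+2\eta)M}. \]
Otherwise, Proposition~\ref{PR:Tail} gives $\err(w)^2\geq c_\eta^2\,M^{-(1+\eta)/(1+2\eta)}$, which is larger still when $M$ is large. It remains to let $\eta$ go to zero.

For the upper bound, let $M\geq2$, $\theta=\frac{\log M}{2M}$ and $\zeta=(1-\theta)^M\leq M^{-1/2}$. The window in the statement is $w_k=\theta(1-\theta)^{k-1}/(1-\zeta)$. With $\varphi=1+\frac{1-\theta}\theta(1-e^{-i\xi})$,
\[ \varphi\hw=e^{-i\xi}\,\frac{1-\zeta e^{-iM\xi}}{1-\zeta},\qquad\text{so}\qquad|1-\varphi\hw|\leq|1-e^{-i\xi}|+\frac{2\zeta}{1-\zeta}. \]
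By \eqref{EQ:Geometric} and $\re\varphi\geq1$,
\[ \err(w)\leq\sqrt{\frac\theta{2-\theta}}+\frac\zeta{1-\zeta}=\Big(\frac12+o(1)\Big)\sqrt{\frac{\log M}M}. \]
\qed

\begin{remark}
The error $\err(w)$ is a worst case over all dimensions, and the games behind Theorem~\ref{TH:Best} depend on the window. We do not know whether the logarithmic factor is also necessary in some fixed game.
\end{remark}

\section{Appendix}

\begin{lemma}\label{LM:Calculus}
Let $y_*=s_*/2$, $\alpha=-y_*\cot y_*$ and $h(y)=\alpha\frac{\sin y}y-\cos y$. Then $\sup_{y\in\R}h(y)^2=4\cos^2y_*$.
\end{lemma}
\textbf{Proof:} The function $h$ is even and $h(y_*)=-2\cos y_*$. On $(0,\pi)$,
\[ h'(y)=\sin y\,\Big(1-\alpha\,\frac{1-y\cot y}{y^2}\Big),\qquad\text{where}\quad\frac{1-y\cot y}{y^2}=\sum_{k\geq1}\frac2{k^2\pi^2-y^2} \]
is increasing. The derivative vanishes at $y_*$, because the equation $\alpha(1+\alpha)=y_*^2$ is equivalent to $\tan(2y_*)=2y_*$. So $h$ increases from $h(0)=\alpha-1>0$ to $h(y_*)$, then decreases to $h(\pi)=1$. For $y\geq\pi$, Cauchy--Schwarz gives $h(y)^2\leq1+\alpha^2/\pi^2<1.34$, whereas $h(y_*)^2=2+2\cos s_*>1.56$. \qed

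\begin{lemma}\label{LM:Test}
Let $w$ and $v$ be summable sequences on $\Z$ with $|\hw-\hv|\leq\delta$ everywhere.
\begin{itemize}
\item[i)] For every $t>0$, $\big|\sum_k(w_k-v_k)e^{-t|k|}\big|\leq\delta$.
\item[ii)] For all integers $m\leq m'$ and $\ell\geq1$, there is a function $h:\Z\to[0,1]$, equal to $1$ on $[m+\ell-1,m']$ and to $0$ outside $[m,m'+\ell-1]$, such that
\[ \Big|\sum_k(w_k-v_k)h_k\Big|\leq\delta\sqrt{\frac{m'-m+1}\ell}. \]
\end{itemize}
\end{lemma}
\textbf{Proof:} For any summable $h$, Parseval's identity gives $|\sum_k(w_k-v_k)h_k|\leq\frac\delta{2\pi}\int_{-\pi}^\pi|\widehat h|$. In i), $\widehat h$ is the Poisson kernel, which is positive with mean $h_0=1$. In ii), take $h=\ell^{-1}\,\mathbf 1_{[m,m']}*\mathbf 1_{[0,\ell-1]}$. By Cauchy--Schwarz and Parseval's identity, the mean of $|\widehat h|$ is at most $\ell^{-1}\sqrt{m'-m+1}\,\sqrt\ell$. \qed

\end{document}
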